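# Truthful Aggregation of Uncertain Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

When voters are unsure of their own preferences, a social ranking can be improved by asking how confident they are. We determine what can be done with their answers when they are strategic. For finitely many outcomes and any convex set of utility functions, that is, any domain closed under uncertainty, we characterize the unanimous and strategyproof randomized rules. The characterization holds up to payoff equivalence, away from ties and from the boundary of the domain. Every such rule uses only the voters' favorite outcomes, and is a sum of one-voter menus and monotone yes/no votes. This extends Hylland's theorem from the unrestricted domain to every convex one.

We then consider rankings of at least three alternatives, under a neutral loss that is monotone in adjacent swaps. Unless the loss is positional, uniform random dictatorship is the only anonymous rule of the above kind. Among symmetric such losses, only Spearman's rho admits a strategyproof rule that respects majorities in an electorate of three or more. Finally, for every neutral metric on rankings, the best approximation ratio of a strategyproof rule for $n$ uncertain voters is exactly $3-2/n$.

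## 1 Introduction

Most work on rank aggregation treats a voter's ranking as something she knows. Procaccia and Shah (2016) dropped this assumption. In their model a vote is a distribution over rankings, and society minimizes the expected sum of Kendall tau (KT) distances to the voters' actual rankings. They showed that pairwise probabilities suffice to find the optimum, and that applying the Kemeny rule to the voters' central rankings instead can cost a factor of 3. The lesson is that a voting platform should ask people how sure they are.

Consider, however, a member of a hiring committee who is 55% sure that she prefers one candidate to another. If the answers are added up, she does better by saying 100%. A cleverer rule might keep her honest: a ranking settles many comparisons at once, and a randomized rule could make her pay for influence over one with influence over another. Procaccia and Shah mention incentives for reporting confidence in their discussion, but their results take the reports at face value.

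Our aim is to *identify the truthful ways of aggregating uncertain preferences, and to understand how they depend on the loss by which voters judge the outcome.*

**Our approach.** A voter who does not know which of two utility functions is hers evaluates outcomes by a mixture of the two. Uncertainty therefore makes the set of possible utility functions *convex*. We show that convexity alone determines the structure of unanimous truthful rules. We allow randomization and cardinal reports, and assume no continuity or measurability.

**Our results.** On any convex domain with finitely many outcomes, a unanimous strategyproof rule depends only on the voters' favorite outcomes (Theorem 1). It must therefore discard their confidence. Our main result (Theorem 2) lists these rules: each is a sum of menus, from which single voters choose, and of monotone votes on binary *issues* that can be read off the domain. Both theorems concern expected payoffs at interior types with unique favorites. The decomposition also holds without unanimity for rules that have finitely many possible outputs.

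Next, we classify the neutral losses on rankings that are monotone in adjacent swaps (Theorem 3). An anonymous, unanimous and strategyproof rule other than random dictatorship exists exactly when the loss is *positional*, meaning that it comes from utilities for alternatives weighted by their positions. With three or more voters, majorities can be respected exactly when the position weights are also equally spaced. Among symmetric losses this singles out Spearman's rho.

Finally, for every neutral metric on rankings of at least three alternatives, the optimal strategyproof approximation ratio is $3-2/n$. Under the KT distance, random dictatorships are the only strategyproof rules with a finite ratio, up to ties and payoff equivalence (Theorem 4).

**Additional related work.** The closest result is due to Hylland (1980): with unrestricted utilities over at least three outcomes, unanimous strategyproof rules are random dictatorships (see also Dutta, Peters, and Sen 2007; Nandeibam 2013). Gibbard (1977; 1978) decomposes ordinal rules, and game forms with finite strategy sets, into one-voter and two-outcome parts. Work on restricted domains typically treats a specific domain or assumes ordinal reports (Barberà, Sonnenschein, and Zhou 1991; Ehlers, Peters, and Storcken 2002; Chatterji, Sen, and Zeng 2014; Chatterji and Zeng 2018). We know of no earlier characterization for cardinal reports on all convex domains.

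We use the standard link between truthfulness and subgradients (Rochet 1987). Barberà, Bogomolnaia, and van der Stel (1998) differentiate the incentive constraints of smooth rules; unanimous rules jump, so we need weak derivatives. Our menus are a form of Minkowski summand, and the triangle argument in Theorem 4 is classical in that theory (Shephard 1963). Summands also appear in single-agent screening (Lahr and Niemeyer 2024) and in strategyproof choice from strictly convex frontiers (Chen and Wang 2026).

In strategyproof classification, random dictatorship has ratio $3-2/n$ (Meir, Procaccia, and Rosenschein 2012), and this is optimal for a suitably chosen concept class (Meir et al. 2011). For *certain* voters under the KT distance, the Kemeny rule with suitable tie-breaking is strategyproof on three alternatives (Athanasoglou 2016). For five or more alternatives and an even number of voters, Lederer (2026) rules out deterministic anonymous strategyproof rules that respect unanimous comparisons. That result is incomparable to ours, which covers randomized rules but needs uncertain voters.

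## 2 Model

There are $n\ge2$ voters and $m\ge3$ alternatives. Let $\mathcal L$ be the set of rankings, and let $\mathrm{rank}(a,\sigma)$ be the position of alternative $a$ in $\sigma$.

A *loss* $\ell(\sigma,\tau)\ge0$ is the cost of the social ranking $\sigma$ to a voter whose actual ranking is $\tau$. It vanishes exactly when $\sigma=\tau$. Every loss in this paper is *neutral*, that is, unchanged when the alternatives are relabeled in both arguments. An example is the KT distance, the number of pairs that two rankings order differently.

A *vote* is a distribution $D$ over $\mathcal L$, and $\delta_\tau$ is the vote that is certain of $\tau$. The cost of $\sigma$ to $D$ is $\mathbb E_{\tau\sim D}\,\ell(\sigma,\tau)$. A ranking of least cost is a *favorite*, and $D$ is *strict* if its favorite is unique. A *rule* maps profiles of $n$ votes to lotteries over $\mathcal L$. It is

- *strategyproof* if no voter can lower her expected cost by changing her report;
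- *unanimous* if it outputs $\sigma$ whenever all votes equal $\delta_\sigma$;
- *anonymous* if it is invariant under permuting the voters.

The *symmetrization* of a rule permutes the voters uniformly at random before applying it. A *random dictatorship* draws a voter from a fixed distribution and outputs her favorite. Two lotteries are *equivalent* if they have the same expected cost to every vote. Two rules are equivalent if their outputs are equivalent at every profile of strict votes.

The objective $h(\sigma)$ is the sum of the voters' costs. The *approximation ratio* of a rule is the supremum, over profiles, of its expected objective divided by $\min_\sigma h(\sigma)$, with $0/0=1$. A rule with a finite ratio is unanimous.

**Convex domains.** Section 3 works in a more general setting. Let $V$ be a finite-dimensional Euclidean space, $K\subseteq V$ a nonempty open convex cone of *types*, and $X\subset V$ a finite set of *outcomes*. Type $u$ has utility $\langle u,x\rangle$ for $x$, so a lottery is represented by its mean. A map $F:K^n\to\operatorname{conv}X$ is strategyproof if
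$$\langle u_i,F(u)\rangle\ge\langle u_i,F(u_i',u_{-i})\rangle\quad\text{for all }i,\ u,\ u_i'.$$
The *cell* $C_x$ consists of the types in $K$ whose unique favorite is $x$. It is an open convex cone. Let $T=\{x\in X:C_x\neq\emptyset\}$. We call $F$ unanimous if $F=x$ on $C_x^n$ for every $x\in T$.

Every convex set $U$ of utility functions on a finite set fits this description. Take $K=\{t(1,u):t>0,\ u\in\operatorname{relint}U\}$, let $V$ be its span, and represent each outcome by the linear functional that reads off its utility.

If a strategyproof rule returns $x\in T$ at even one profile, then it returns $x$ whenever all voters have unique favorite $x$. To see this, change the reports one at a time: each voter could keep $x$, her unique optimum in $\operatorname{conv}X$, by not changing hers. In particular, *every strategyproof $F$ with finite range is unanimous when $X$ is taken to be that range.*

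For rankings, let $V=\mathbb R^{\mathcal L}$, let $K$ be the open positive orthant, and identify $\sigma$ with the vector $v_\sigma=-\ell(\sigma,\cdot)$. Then $T=X=\mathcal L$. By the previous paragraph, a unanimous strategyproof rule, applied to normalized types, gives a unanimous strategyproof $F$. Neutrality implies that the all-ones vector $\mathbf 1$ is orthogonal to every $v_\sigma-v_{\sigma'}$. Hence *every* $u\in V$ has the same preferences as some type $u+t\mathbf 1\in K$.

## 3 The Structure of Truthful Rules

We first show that everything in a report except its favorite is ignored. The idea is that the effect of a small change in voter $i$'s report stays the same when the other reports are pushed toward hers. Once they are pushed far enough, everyone has the same favorite, and unanimity says that the effect is zero.

**Theorem 1.** *If $F:K^n\to\operatorname{conv}X$ is unanimous and strategyproof, there is a map $\Phi:T^n\to\operatorname{conv}X$ such that $F(u)=\Phi(x_1,\dots,x_n)$ whenever $u_i\in C_{x_i}$ for all $i$. For rankings, this holds at all profiles of strict votes, with or without full support.*

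*Proof.* Let $U_i(u)=\langle u_i,F(u)\rangle$. By strategyproofness,
$$U_i(u)=\sup_{w\in K}\langle u_i,F(w,u_{-i})\rangle .$$
Thus $U_i$ is convex and Lipschitz in $u_i$, with subgradient $F(u)$. By continuity in $u_i$, the supremum can be restricted to a fixed countable dense set of $w$.

*Step 1: measurability.* We show by induction on the number of voters that every bounded strategyproof map is Lebesgue measurable. With no voters there is nothing to prove. By induction each $F(w,\cdot)$ is measurable, so the countable supremum $U_1$ is measurable. So are its one-sided partial derivatives in $u_1$. For each $u_{-1}$, convexity implies that the left and right derivatives agree for almost every $u_1$. By Fubini's theorem they agree almost everywhere on $K^n$. Wherever they agree, $F=\nabla_{u_1}U_1$, so $F$ is measurable.

It follows that $F=\nabla_{u_i}U_i$ in the sense of distributions on $K^n$, for every $i$. All derivatives below are taken in this sense.

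*Step 2: an identity.* Write $\partial_{ir}$ for the derivative in the coordinate $u_{ir}$ of $u_i$. Since $F$ is a gradient in $u_j$, we have $\partial_{jr}F_s=\partial_{js}F_r$. Differentiating $U_i=\sum_ru_{ir}F_r$ and using $\partial_{ik}U_i=F_k$ gives $\sum_ru_{ir}\partial_{ik}F_r=0$. Fix $i,k,s$ and put $G=\partial_{ik}F_s$. For $j\ne i$,
$$\sum_ru_{ir}\,\partial_{jr}G=\sum_ru_{ir}\,\partial_{ik}\partial_{js}F_r=\partial_{js}\Big(\sum_ru_{ir}\,\partial_{ik}F_r\Big)=0.\tag{1}$$

*Step 3: moving to a unanimous profile.* Consider the vector field $Y=\sum_{j\ne i}\sum_ru_{ir}\partial_{jr}$. It has zero divergence, and $YG=0$ by (1). Its flow $S_t$ fixes $u_i$ and sends each other $u_j$ to $u_j+tu_i$. Because $K$ is a convex cone, $S_t$ maps $K^n$ into itself for $t\ge0$.

Let $\psi$ be a smooth function with compact support in $\{u\in K^n:u_i\in C_x\}$, and let $\psi_t=\psi\circ S_{-t}$. For $t\ge0$ this is a test function on $K^n$, and
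$$\tfrac{d}{dt}G(\psi_t)=-G(Y\psi_t)=(YG)(\psi_t)=0 .$$
Since $u_j+tu_i=t(u_i+u_j/t)$ and $C_x$ is an open cone, the support of $\psi_t$ lies in $C_x^n$ for large $t$. There $F$ is constant, so $G(\psi)=G(\psi_t)=0$.

Thus all first derivatives of $F$ vanish on each product $C_{x_1}\times\dots\times C_{x_n}$. This set is connected, so $F$ equals a constant $y$ almost everywhere on it.

*Step 4: removing the exceptional set.* Work within this product. For almost every $u_{-1}$, we have $U_1(\cdot,u_{-1})=\langle\cdot,y\rangle$ almost everywhere on $C_{x_1}$, and hence everywhere on it by continuity. Its only subgradient there is $y$. So for *every* $u_1\in C_{x_1}$, the map $F(u_1,\cdot)$ equals $y$ almost everywhere. Repeating this for voters $2,\dots,n$ gives $F=y$ on the whole product.

For rankings, we admit votes without full support one voter at a time. Fix the other votes, and suppose that all types in $C_\sigma$ yield $y$, while a strict vote $D$ with favorite $\sigma$ yields $y'$. By strategyproofness, the linear function $\langle\cdot,y-y'\rangle$ is nonnegative on the open set $C_\sigma$, and nonpositive at its point $D+\mathbf 1$. Hence $y=y'$. ■

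Convexity cannot be dropped. Take two voters with strict single-peaked utilities on $a<b<c$. Output their common favorite if they have one. If their favorites are $a$ and $c$, and both prefer the even lottery on $\{a,c\}$ to $b$, output that lottery. Otherwise output $b$. Each voter gets her best option among those the other leaves her, so this rule is strategyproof. It is also unanimous, yet it uses cardinal information.

### 3.1 Menus and Issues

It remains to determine $\Phi$. Call $x,y\in T$ *neighbors* if some type in $K$ has exactly $x$ and $y$ as its best elements of $T$. These types form the *wall* between $x$ and $y$. The wall is relatively open in $(y-x)^\perp$, and lies in the closures of both cells.

**Lemma 1.** *Let $O\subseteq K$ be open and convex, let $u\in O\cap C_x$, and suppose that $O$ meets $C_y$. There is a path of neighbors $x=z_0,\dots,z_k=y$ whose walls all meet $O$, such that $\langle u,z_l-z_{l+1}\rangle>0$ for all $l<k$.*

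*Proof.* Points of $T$ are vertices of $\operatorname{conv}X$, so no three are collinear. The vectors indifferent among three of them therefore form a subspace $M$ of codimension two. Choose $u'\in O\cap C_y$ outside every such $M+\mathbb Ru$, and outside every $(z-z')^\perp$ with $z\ne z'$ in $T$.

On the segment from $u$ to $u'$, any two elements of $T$ tie at most once, and no three tie after the starting point. So the best element changes finitely often, each time on a wall. When it changes from $z_l$ to $z_{l+1}$, the function $\langle\cdot,z_l-z_{l+1}\rangle$ passes from positive to negative. It is affine on the segment, so it is positive at $u$. ■

A *menu* is a map $q:T\to V$ with $\langle u,q(x)\rangle\ge\langle u,q(y)\rangle$ for all $x,y\in T$ and $u\in C_x$. In words, a voter with favorite $x$ is content to choose $q(x)$ from $q(T)$.

**Lemma 2.** *A map $q$ is a menu if and only if $q(y)-q(x)$ is a nonnegative multiple of $y-x$ for all neighbors $x,y$.*

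*Proof.* If $q$ is a menu, continuity makes $q(y)-q(x)$ orthogonal to the wall, and hence parallel to $y-x$. Any type in $C_y$ gives the sign. For the converse, sum along the path of Lemma 1 with $O=K$. ■

An *issue* is a linear hyperplane that meets $K$ but meets no cell. A voter's side of an issue is thus determined by her favorite. Neighbors lie on opposite sides exactly when their wall lies in the issue, that is, when their difference is normal to it. By Lemma 1 such neighbors exist, so there are finitely many issues.

We represent each issue by one shortest such difference $e=y-x$, and write $E$ for the set of representatives. Let $s_e(z)=1$ if $\langle\cdot,e\rangle>0$ on $C_z$, and $s_e(z)=0$ otherwise.

**Theorem 2.** *For every unanimous strategyproof $F$, the map $\Phi$ of Theorem 1 has the form*
$$\Phi(x_1,\dots,x_n)=\sum_{i=1}^nq_i(x_i)+\sum_{e\in E}g_e\big(s_e(x_1),\dots,s_e(x_n)\big)\,e,\tag{2}$$
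*where each $q_i$ is a menu and each $g_e:\{0,1\}^n\to\mathbb R$ is nondecreasing.*

*Conversely, every map of this form that satisfies $\Phi(x,\dots,x)=x$ and takes values in $\operatorname{conv}X$ comes from a unanimous strategyproof rule. For rankings, the condition on values is automatic.*

*Proof.* By strategyproofness, $\Phi$ is a menu in each argument. Call the change in $\Phi$ when voter $i$ moves from $x$ to a neighbor $y$ her *jump* across $(x,y)$. By Lemma 2 it is a nonnegative multiple of $y-x$. Let another voter $j$ move between neighbors $x',y'$. Performing the two moves in either order shows:

> (∗) The change in $i$'s jump caused by $j$'s move equals the change in $j$'s jump caused by $i$'s move.

This common vector is parallel to both $y-x$ and $y'-x'$. It is therefore zero unless those two vectors are parallel.

Fix $(x,y)$, let $H=(y-x)^\perp$, and let $O$ be one of the two open halves into which $H$ cuts $K$. A wall that meets $O$ does not lie in $H$. By Lemma 1, voter $j$ can travel between any two cells that meet $O$ without changing $i$'s jump across $(x,y)$. There are two cases.

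1. If $H$ is not an issue, some cell meets both halves. The jump then does not depend on the other voters at all.
2. If $H$ is an issue, the jump depends only on their sides of $H$.

Now fix $e\in E$. For a pair of neighbors $\eta$ leading from side 0 to side 1, write $i$'s jump across $\eta$ as $a_i(\eta,s)\,e$, where $s$ lists the other voters' sides. Flip $s_j$ from 0 to 1 by moving $j$ across a fixed pair of neighbors. By (∗), the resulting change in $a_i(\eta,s)$ equals the change in $j$'s coefficient when $i$ switches sides, which does not depend on $\eta$. Hence
$$a_i(\eta,s)=b_i(\eta)+c_i(s).$$
Normalize so that $\min_\eta b_i(\eta)=0$. Since $a_i\ge0$, both $b_i$ and $c_i$ are nonnegative.

By (∗) again, the increments $c_i$ sum to zero around every square of the cube $\{0,1\}^n$. So there is a function $g_e$ whose increment in coordinate $i$ is $c_i$, and it is nondecreasing.

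Subtract $\sum_eg_e\,e$ from $\Phi$. In the remainder, every jump is a nonnegative multiple of the corresponding difference $y-x$, and is independent of the other voters. The graph of neighbors is connected, so the remainder equals $\sum_iq_i(x_i)$. Each $q_i$ is a menu by Lemma 2.

For the converse, assign to each type a cell whose closure contains it, and apply $\Phi$. This also covers boundary types. A type in the closure of $C_x$ maximizes every term of (2) by reporting $x$, so the rule is strategyproof.

Finally, consider rankings, and let $y$ be a value of a map (2) with $\Phi(x,\dots,x)=x$. For $u\in C_x$, moving the voters to $x$ one at a time gives
$$\langle u,y\rangle\le\langle u,x\rangle=\max_{z\in X}\langle u,z\rangle .$$
By continuity, $\langle u,y\rangle\le\max_{z\in X}\langle u,z\rangle$ on all of $K$. All jumps are orthogonal to $\mathbf 1$, so this inequality is unaffected by adding multiples of $\mathbf 1$ to $u$. It therefore holds on $V$, which means that $y\in\operatorname{conv}X$. ■

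By the observation in Section 2, decomposition (2) also holds for every strategyproof rule with finite range, with $X$ taken to be that range. This includes rules that collect confidence on a finite scale.

For anonymous rules the menus disappear. What remains is uniform random dictatorship, corrected by one vote per issue.

**Corollary 1.** *Let $k_e=\sum_is_e(x_i)$. The symmetrization of every unanimous strategyproof rule is given by*
$$\Phi(x_1,\dots,x_n)=\frac1n\sum_{i=1}^nx_i+\sum_{e\in E}\Big(\gamma_e(k_e)-\frac{k_e}{n}\Big)e,\tag{3}$$
*where each $\gamma_e$ is nondecreasing, $\gamma_e(0)=0$ and $\gamma_e(n)=1$. Conversely, every such map has the form (2).*

*Proof.* Averaging (2) over permutations gives $\sum_iq(x_i)+\sum_eg_e(k_e)e$, with $q$ a menu and each $g_e$ nondecreasing. Absorbing constants into $q$, we may assume $g_e(0)=0$. Unanimity then gives
$$nq(x)=x-\sum_eg_e(n)s_e(x)e .$$
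Lemma 2, applied to neighbors with difference exactly $e$, shows that $g_e(n)\le1$. Substituting for $q$ yields (3) with $\gamma_e(k)=g_e(k)+(1-g_e(n))k/n$.

Conversely, $x\mapsto x-\sum_es_e(x)e$ is a menu by Lemma 2, because each $e$ was chosen shortest. ■

## 4 Which Losses Allow Voting?

By Corollary 1, any anonymous departure from random dictatorship needs an issue. We now find the losses on rankings that have one.

A loss is *monotone* if $\ell(\sigma,\tau)\le\ell(\sigma',\tau)$ whenever $\sigma'$ arises from $\sigma$ by swapping two adjacent alternatives that $\sigma$ orders as $\tau$ does. Examples are the KT distance, the footrule, and *Spearman's rho*, $\sum_a(\mathrm{rank}(a,\sigma)-\mathrm{rank}(a,\tau))^2$.

A loss is *positional* if there are utilities $w_1>\dots>w_m$ and position weights $p_1>\dots>p_m$ such that
$$\ell(\sigma,\tau)=\sum_aw_{\mathrm{rank}(a,\tau)}\big(p_{\mathrm{rank}(a,\tau)}-p_{\mathrm{rank}(a,\sigma)}\big).\tag{4}$$
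The shortfall in discounted cumulative gain, with distinct gains, has this form. When both $w$ and $p$ are equally spaced, (4) is a multiple of Spearman's rho.

Finally, a rule *respects majorities* if it outputs $\sigma$ whenever more than half of the votes equal $\delta_\sigma$.

**Theorem 3.** *Let $\ell$ be a neutral and monotone loss.*

1. *If $\ell$ is not positional, there are no issues. The symmetrization of every unanimous strategyproof rule is then equivalent to uniform random dictatorship.*
2. *If $\ell$ is positional, let $\kappa=\min_k(p_k-p_{k+1})$. Up to equivalence, the anonymous unanimous strategyproof rules are exactly those that give each alternative $a$ the expected position weight*
$$\frac1n\sum_{i=1}^np_{\mathrm{rank}(a,\sigma_i)}+\kappa\sum_{b\ne a}\Big(\gamma_{ab}(n_{ab})-\frac{n_{ab}}n\Big).\tag{5}$$
*Here $\sigma_i$ is voter $i$'s favorite, $n_{ab}$ counts the favorites that put $a$ above $b$, and the $\gamma_{ab}$ are any nondecreasing functions with $\gamma_{ab}(0)=0$ and $\gamma_{ab}(k)+\gamma_{ba}(n-k)=1$.*
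3. *For $n\ge3$, a strategyproof rule that respects majorities exists if and only if $\ell$ is positional with equally spaced $p$. If $\ell$ is symmetric, this holds if and only if $\ell$ is a multiple of Spearman's rho.*

We will use one fact repeatedly. Every issue contains $\mathbf 1$, so if *any* $u\in V$ has unique favorite $\sigma$, then $\langle u,e\rangle$ is nonzero and its sign gives the side of $\sigma$. In particular, the coordinate $e(\tau)=\langle\delta_\tau,e\rangle$ is nonzero and its sign gives the side of $\tau$.

*Proof of Theorem 3.* **Part 1.** We first show that rankings $\sigma,\sigma'$ that differ by an adjacent swap are neighbors. Say $a\succ_\sigma b$ and $b\succ_{\sigma'}a$. Choose positive $\alpha,\alpha'$ so that $u=\alpha\delta_\sigma+\alpha'\delta_{\sigma'}$ is indifferent between $\sigma$ and $\sigma'$.

Let $\rho$ be a third ranking, without loss of generality with $a\succ_\rho b$. Bubble sort turns $\rho$ into $\sigma$ without swapping $a$ and $b$, so each swap also puts a pair in the order of $\sigma'$. Hence $\ell(\rho,\sigma')\ge\ell(\sigma,\sigma')$, while $\ell(\rho,\sigma)>0=\ell(\sigma,\sigma)$. Thus $u$ strictly prefers $\sigma$ to $\rho$, and $u+\mathbf 1$ lies on a wall between $\sigma$ and $\sigma'$.

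Suppose now that there is an issue. We show that $\ell$ is positional. Both sides of the issue are nonempty, so some adjacent swap, say the one above, changes sides. Then $v_\sigma-v_{\sigma'}$ is normal to the issue and has no zero coordinate. By monotonicity, its coordinate at $\tau$ is positive exactly when $a\succ_\tau b$. So the issue separates rankings by their order on $a$ and $b$.

Relabelings act on $V$ as isometries that map issues to issues. Hence, for every ordered pair $(c,d)$, some issue has a unit normal $\nu_{cd}$ that is positive exactly at the rankings with $c\succ d$. Every adjacent swap of $c$ and $d$ crosses this issue, which determines $\nu_{cd}$ uniquely. It follows that $\nu_{dc}=-\nu_{cd}$, and that a relabeling $\pi$ maps $\nu_{cd}$ to $\nu_{\pi(c)\pi(d)}$. Moreover, if $\rho$ has $c,d$ in positions $k,k+1$ and $\rho'$ swaps them, then
$$v_\rho-v_{\rho'}=\lambda_k\nu_{cd},\tag{6}$$
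where, by neutrality, the length $\lambda_k>0$ depends only on $k$.

For distinct $a,b,c$, let $z=\nu_{ab}+\nu_{bc}+\nu_{ca}$. The cyclic relabeling of $a,b,c$ fixes $z$ and permutes its three terms, so each term has inner product $\|z\|^2/3$ with $z$. If $z\ne0$, a small generic perturbation of $z$ would have a unique favorite with $a\succ b\succ c\succ a$. Hence $z=0$.

Put $\omega_a=\frac1m\sum_{b\ne a}\nu_{ab}$. The identities $z=0$ give $\nu_{ab}=\omega_a-\omega_b$. By neutrality, $\omega_a(\tau)$ depends only on $\mathrm{rank}(a,\tau)$; call it $w_{\mathrm{rank}(a,\tau)}$. The signs of the $\nu_{ab}$ show that $w$ is strictly decreasing. Choose $p$ with $p_k-p_{k+1}=\lambda_k$. By (6), the vector
$$v_\rho-\sum_ap_{\mathrm{rank}(a,\rho)}\,\omega_a\tag{7}$$
is unchanged by adjacent swaps, so it does not depend on $\rho$. Comparing its coordinate $\tau$ at $\rho=\sigma$ and at $\rho=\tau$, for arbitrary $\sigma$ and $\tau$, gives (4).

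Thus a loss that is not positional has $E=\emptyset$, and Corollary 1 completes Part 1.

**Part 2.** Define $\omega_a(\tau)=w_{\mathrm{rank}(a,\tau)}$, so that (7) is again independent of $\rho$. The favorites of a type $u$ are the rankings that sort alternatives by $\langle u,\omega_a\rangle$. Hence neighbors are exactly the adjacent swaps, with differences $(p_k-p_{k+1})(\omega_a-\omega_b)$.

Each hyperplane $(\omega_a-\omega_b)^\perp$ contains $\mathbf 1$ and meets no cell. So there is exactly one issue per pair, represented by $\kappa(\omega_a-\omega_b)$. Since $w$ is not constant, two lotteries are equivalent exactly when they give the same expected position weights. Reading off the coefficient of $\omega_a$ in (3) gives (5). Conversely, every choice of the $\gamma_{ab}$ gives a rule, by Corollary 1 and Theorem 2.

**Part 3.** Suppose that a strategyproof rule respects majorities. Then it is unanimous, and its symmetrization also respects majorities. Let $n-1$ voters be certain of $\sigma$. Let the last voter be certain of the ranking obtained from $\sigma$ by swapping positions $k$ and $k+1$. The output must be $\sigma$.

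By Part 1, $\ell$ is positional. By (5), the alternative in position $k+1$ of $\sigma$ gets expected weight at least
$$p_{k+1}+\frac{p_k-p_{k+1}-\kappa}{n}.$$
Hence $p_k-p_{k+1}=\kappa$ for every $k$.

Conversely, let $p$ be equally spaced. Let $\gamma_{ab}(k)$ be $0$, $1/2$ or $1$ according as $k$ is below, equal to, or above $n/2$. Then (5) equals $p_m+\kappa\sum_{b\ne a}\gamma_{ab}(n_{ab})$. If the strict majority relation of the favorites is a ranking $\sigma$, every alternative has the same expected position as in $\sigma$. This forces the output to be $\sigma$.

Finally, suppose also that $\ell$ is symmetric. Let $\tau$ and $\sigma$ have $abc$ and $bca$, respectively, in positions $k,k+1,k+2$, and agree elsewhere. Then
$$\ell(\sigma,\tau)=\kappa(2w_k-w_{k+1}-w_{k+2}),\qquad\ell(\tau,\sigma)=\kappa(w_k+w_{k+1}-2w_{k+2}).$$
Equality for all $k$ says that $w$ is equally spaced, which gives Spearman's rho. ■

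The rule in Part 3 makes the expected position of each alternative equal to $m$ minus its Copeland score. It is a ranking analogue of the pairwise rules of Barberà (1979), and the content of Part 3 is that no other monotone loss permits a rule like it.

Part 1 goes beyond worst-case analysis. If strict votes are drawn independently from a common distribution, symmetrization does not change the expected objective. So for a monotone loss that is not positional, *every* unanimous strategyproof rule has exactly the expected objective of a dictatorship.

## 5 The Price of Truthfulness

We now turn to neutral metrics, the class for which Procaccia and Shah bound the cost of ignoring uncertainty. Monotonicity is not assumed.

**Theorem 4.** *Let the loss be a neutral metric $d$ on rankings of $m\ge3$ alternatives.*

1. *Every strategyproof rule has approximation ratio at least $3-2/n$, and uniform random dictatorship attains this ratio.*
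2. *If $d$ is the KT distance, every unanimous strategyproof rule is equivalent to a random dictatorship.*

*Proof.* **Part 1.** The upper bound is the standard argument (Meir, Procaccia, and Rosenschein 2012). Let $\sigma^*$ be optimal, and let voter $j$ have cost function $c_j$ and favorite $\sigma_j$. Then $d(\sigma^*,\sigma_j)\le c_j(\sigma^*)+c_j(\sigma_j)\le2c_j(\sigma^*)$. Hence $h(\sigma_j)\le h(\sigma^*)+2(n-1)c_j(\sigma^*)$, and averaging over $j$ gives the bound.

For the lower bound, note that for $1/2<\alpha\le1$ the vote $\alpha\delta_\tau+(1-\alpha)\delta_\sigma$ has unique favorite $\tau$. Indeed, its cost for $\rho$ is at least $(1-\alpha)d(\sigma,\tau)+(2\alpha-1)d(\rho,\tau)$, with equality at $\rho=\tau$.

We claim that two distinct rankings lie on the same side of every issue. Let $e\in E$, and suppose $e(\tau)>0>e(\sigma)$. Letting $\alpha$ decrease to $1/2$ in the vote above gives $e(\tau)+e(\sigma)\ge0$. Exchanging the roles of $\sigma$ and $\tau$ gives the reverse inequality. Thus all coordinates of $e$ have the same absolute value.

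Let $P\subseteq\{\pm1\}^E$ be the set of patterns $(\operatorname{sign}e(\sigma))_{e\in E}$ for $\sigma\in\mathcal L$. If $u\in V$ lies on no issue, then $(\operatorname{sign}\langle u,e\rangle)_{e\in E}\in P$, because we can perturb $u$ to have a unique favorite. Taking $u=-\delta_\sigma$ shows that $P$ is closed under negation. Taking $u=\delta_\rho+\delta_\sigma+\delta_\tau$ shows that it is closed under coordinatewise majority.

Distinct vectors in $E$ are not parallel, so their signs agree at some ranking and disagree at another. Together with negation, this shows that $P$ realizes all patterns on any two coordinates. If $P$ realizes all patterns on any $k\ge2$ coordinates, it does so on any $k+1$: take the majority of three elements of $P$, each matching the target except possibly in one of three different coordinates. Hence $|P|=2^{|E|}$. Since $m!$ is not a power of two, two rankings $\sigma\ne\tau$ share a pattern, as claimed.

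Now take a strategyproof rule with a finite ratio. It is unanimous, and symmetrizing it does not increase the ratio. Let $n-1$ voters report $\delta_\sigma$, and let one report $\alpha\delta_\tau+(1-\alpha)\delta_\sigma$. Every $k_e$ in (3) is $0$ or $n$. So the output is equivalent to choosing $\tau$ with probability $1/n$, and $\sigma$ otherwise. We have $h(\sigma)=\alpha\,d(\sigma,\tau)$ and $h(\tau)=(n-\alpha)\,d(\sigma,\tau)$. The ratio is therefore at least
$$1-\frac1n+\frac{n-\alpha}{n\alpha},$$
which tends to $3-2/n$ as $\alpha\to1/2$.

**Part 2.** No metric is positional. To see this, let $\rho,\sigma,\tau$ begin with $abc$, $bac$, $bca$ and agree afterward. Equation (4) would give
$$\ell(\rho,\tau)-\ell(\sigma,\tau)=(p_1-p_2)(w_1-w_3)>(p_1-p_2)(w_1-w_2)=\ell(\rho,\sigma),$$
violating the triangle inequality. The KT distance is monotone, so it has no issues by Theorem 3. Theorem 2 then gives $\Phi=\sum_iq_i$.

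Let $a,b,c$ be consecutive in a ranking $\sigma$, and let $\sigma'$ and $\sigma''$ reorder them as $bac$ and $acb$. Both are neighbors of $\sigma$, by the proof of Theorem 3. We check that they are neighbors of each other. For $u\in V$, define the margins
$$\mu_{xy}=\sum_{\tau:\,x\succ_\tau y}u(\tau)-\sum_{\tau:\,y\succ_\tau x}u(\tau).$$
The favorites of $u$ are the rankings $\rho$ that maximize $\sum_{x\succ_\rho y}\mu_{xy}$. Every antisymmetric array of margins arises from some $u$, since $\delta_\tau-\delta_{\tau'}$ affects only one pair when $\tau,\tau'$ differ by an adjacent swap. Take $\mu_{ba}=\mu_{cb}=1$ and $\mu_{ac}=2$, and give all other pairs large margins agreeing with $\sigma$. The favorites are then exactly $\sigma'$ and $\sigma''$.

By Lemma 2, a menu scales each side of the triangle $v_\sigma,v_{\sigma'},v_{\sigma''}$ by a nonnegative factor. The scaled sides must again close up, and the triangle is nondegenerate, so the three factors are equal. Varying $a,b,c$, all adjacent swaps at $\sigma$ have the same factor. Adjacent swaps connect $\mathcal L$, so this factor is the same everywhere.

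Thus $q_i(\sigma)=\beta_iv_\sigma+y_i$ with $\beta_i\ge0$. Unanimity gives $\sum_i\beta_i=1$ and $\sum_iy_i=0$. ■

Hylland's theorem, at profiles with unique favorites, is the special case of this argument in which $K=V$ and $X$ is the vertex set of a simplex with at least three vertices. There are then no issues, and any three outcomes form a triangle of neighbors.

## 6 Discussion

For honest voters, the KT distance is attractive because pairwise probabilities capture everything that matters about uncertainty. For strategic voters it leaves no unanimous rule except random dictatorship, and no other neutral metric improves on the ratio $3-2/n$. Positional losses behave differently. They are close in spirit to the random utility model that Procaccia and Shah suggest as an extension, and rule (5) needs only one bit from each voter per pair: which alternative has the higher expected utility. We have not determined which functions $\gamma_{ab}$ give the best approximation ratio.

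Our results rely on convexity. Parametric families such as the Mallows and Plackett-Luce models are not closed under mixtures. The lower bound of Theorem 4 also uses votes outside the monotonic class for which Procaccia and Shah prove their factor of 3. It remains open how much a truthful rule can gain from confidence when uncertainty is known to have such a form.
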